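\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{result}{Result}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}_p}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hyp}[2]{\par\smallskip\noindent\textbf{(H#1)}\quad #2\par\smallskip}

\title{\bf\Large Model-assisted estimation through random forests:\\
a short proof based on second moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random forests can turn auxiliary information into precise estimators of finite
population totals. Dagdoug, Goga and Haziza showed that the resulting
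model-assisted estimator is design-consistent, is asymptotically equivalent to a
difference estimator, and has a consistent variance estimator. We derive all
three properties from one second-moment inequality, applied to the terminal nodes
of each tree and to the rows of the variance estimator. The proof uses no matrix
algebra, no fourth moments and no external consistency theorem. It also gives
more: variance estimation needs neither the usual condition on fourth-order
inclusion probabilities nor a minimal growth rate for the node size.
\end{abstract}

\section{Introduction}

Model-assisted estimation uses a prediction model to gain precision, while
inference remains based on the sampling design; see \citet{SSW92} and
\citet{BO17} for general accounts. Its asymptotic theory was developed for linear
models by \citet{RS83} and for local polynomial regression by \citet{BO00}.

Let $U=\{1,\ldots,N\}$ be a finite population, whose units carry a survey value
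$y_k$ and a known vector $\bx_k\in\mathbb R^p$. The target is
$t_y=\sum_{k\in U}y_k$. A sample $S$ of size $n$ is drawn, with membership
indicators $I_k$ and inclusion probabilities $\pi_k$ and $\pi_{k\ell}$, where
$\pi_{kk}=\pi_k$. Put $\Delta_{k\ell}=\pi_{k\ell}-\pi_k\pi_\ell$. For a vector
$f=(f_k)_{k\in U}$, the error of the Horvitz--Thompson estimator of its total is
\[
D(f)=\sum_{k\in U}\alpha_kf_k,\qquad \alpha_k=\frac{I_k}{\pi_k}-1 .
\]
A predictor $m$, which we identify with the vector $(m(\bx_k))_{k\in U}$, yields
the estimator
\begin{equation}\label{ma}
\widehat t(m)=\sum_{k\in U}m(\bx_k)+\sum_{k\in S}\frac{y_k-m(\bx_k)}{\pi_k}
=t_y+D(y-m).
\end{equation}
This is design-unbiased when $m$ is fixed. The difficulty is that $m$ is fitted
on $S$.

For regression trees, \citet{MT19}, building on \citet{TE11}, proved the design
consistency of (\ref{ma}). For the random forests (RF) of \citet{B01},
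\citet{DGH}, hereafter DGH, obtained a rate of convergence, equivalence to a
difference estimator, consistent variance estimation and asymptotic normality.
\citet{DGHb} studied consistency when $p$ grows. More recently, \citet{ADHT26}
treated general learners by cross-fitting, which changes the estimator. Their
assumptions for variance estimation still involve fourth-order inclusion
probabilities.

The proof of DGH is the only one we know for their full set of results. It writes
each tree as a weighted regression on node indicators, and bounds the inverse of
a random Gram matrix and the error of the whole coefficient vector. For the
variance estimator it then appeals to a fourth-moment theorem of \citet{BO00}.
In this paper, we replace these steps by two elementary ones.
\begin{enumerate}
\item The equation that defines the prediction in a node is divided by a
population count, not by its random estimate. There is then no random
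denominator, and each node can be handled separately. This bounds the mean
squared error of a prediction by $O(1/n_0)$, where $n_0$ is the minimal node
size; the bound in DGH is $O(n/n_0^2)$.
\item The variance estimator is a double sum. We do not square it, which is what
brings in fourth-order probabilities. We bound it one row at a time, each row
being a Horvitz--Thompson error.
\end{enumerate}

Several ingredients are borrowed. The comparison with population means over the
sample nodes, followed by the Cauchy--Schwarz inequality, comes from \citet{MT19}
and DGH. Lemma~\ref{L1} is the standard variance bound, used repeatedly in those
papers and in \citet{BO00}. The identity behind step~1 is a familiar rearrangement
of the error of a ratio. Passing through the variance estimator with population
residuals is also standard; DGH follow \citet{GR14} on this point. We have not
found step~2, or the removal of the fourth-order condition, in the literature.

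Sections~\ref{S2} and~\ref{S3} define the forests and the estimators.
Section~\ref{S4} states the assumptions and results, and Section~\ref{S5}
concludes. The complete proof is Appendix~A. Appendix~B, which the proof does not
use, explains how the assumptions must be read.

\section{Regression trees and random forests}\label{S2}

\subsection{Regression trees}

A tree is grown on a subsample $S_b\subset S$, drawn without replacement. An
arbitrary splitting rule produces a partition $\mathcal P_b$ of $\mathbb R^p$ into
terminal nodes, each containing at least $n_0$ units of $S_b$. We identify a node
$A$ with the set $\{k\in U:\bx_k\in A\}$, and write $\one_A$ for its indicator
vector.

Following Remark~3.1 of DGH, we complete $S_b$ with non-sampled units to a set
$T_b\subset U$ such that $T_b\cap S=S_b$. In their notation,
$T_b=\{k:\psi_k^{(b,S)}=1\}$. They choose the added units at random, but any
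completion will do here. For $A\in\mathcal P_b$, let $G=A\cap T_b$, so that
$|A|\geqslant|G|\geqslant n_0$, and set
\begin{equation}\label{means}
\widehat y_{bA}=\frac{\sum_{k\in G}I_ky_k/\pi_k}{\sum_{k\in G}I_k/\pi_k},
\qquad
\bar y_{bA}=\frac1{|G|}\sum_{k\in G}y_k .
\end{equation}
The fitted tree $\widehat m_b$ equals $\widehat y_{bA}$ on $A$, and does not depend
on the completion. The function $\bar m_b$, equal to $\bar y_{bA}$ on $A$, serves
only in the analysis.

\subsection{Random forests}

A forest averages $B$ such trees:
\[
\widehat m_{rf}=\frac1B\sum_{b=1}^B\widehat m_b,\qquad
\bar m_{rf}=\frac1B\sum_{b=1}^B\bar m_b .
\]
DGH denote the second function by $\widehat{\widetilde m}_{rf}$. We write $\F$ for
the $\sigma$-field generated by $(\mathcal P_b,T_b)_{b\leqslant B}$. Thus
$\bar m_{rf}$ is $\F$-measurable.

Let $\widetilde m_{rf}$ be the forest grown on the whole population. We use only
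that its values are averages of $y$-values and do not depend on $S$. The
expectation $\E$ is taken over the sample and the randomization of the sample
forest, with the population and $\widetilde m_{rf}$ held fixed.

\section{Model-assisted estimation: Random forests}\label{S3}

The RF estimator and the pseudo-generalized difference estimator are
\[
\widehat t_{rf}=\widehat t(\widehat m_{rf}),\qquad
\widehat t_{pgd}=\widehat t(\widetilde m_{rf}).
\]
With the residuals $e_k=y_k-\widetilde m_{rf}(\bx_k)$ and
$\widehat e_k=y_k-\widehat m_{rf}(\bx_k)$, the design variance of $\widehat t_{pgd}$
and the variance estimator of DGH are
\[
V=\sum_{k,\ell\in U}\Delta_{k\ell}\frac{e_k}{\pi_k}\frac{e_\ell}{\pi_\ell},
\qquad
\widehat V=\sum_{k,\ell\in S}\frac{\Delta_{k\ell}}{\pi_{k\ell}}
\frac{\widehat e_k}{\pi_k}\frac{\widehat e_\ell}{\pi_\ell}.
\]

\section{Asymptotic properties}\label{S4}

As in \citet{IF82}, we work with a sequence of nested populations indexed by
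$v\to\infty$, and we suppress the index. The results hold for every sequence that
satisfies the assumptions. They therefore hold with probability one under any
superpopulation model for which the assumptions do.

\subsubsection*{Assumptions}

We keep the numbering of DGH. The constants do not depend on $v$.

\hyp1{$|y_k|\leqslant C$ for all $k\in U$.}
\hyp2{$n/N\to\pi\in(0,1)$.}
\hyp3{$\pi_k\geqslant\lambda>0$ and $\pi_{k\ell}\geqslant\lambda^*>0$ for all
$k,\ell$, and $\max_{k\ne\ell}|\Delta_{k\ell}|=O(1/n)$.}
\hyp4{$n\max_{k\neq\ell}\bigl|\E\{(I_k-\pi_k)(I_\ell-\pi_\ell)\mid\F\}\bigr|
\leqslant C_1$.}
\hyp5{$\delta\to0$, where
$\delta^2=N^{-1}\sum_{k\in U}\E\{\bar m_{rf}(\bx_k)-\widetilde m_{rf}(\bx_k)\}^2$.}

\noindent For asymptotic normality only, we also need

\hyp7{$(\widehat t_{pgd}-t_y)/\sqrt V$ converges in law to $\mathcal N(0,1)$.}

\noindent We do not use their Assumption (H6), which requires
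$\E\{(I_iI_j-\pi_i\pi_j)(I_kI_\ell-\pi_k\pi_\ell)\}\to0$ uniformly over distinct
$i,j,k,\ell$. Nor do we use their conditions on the subsample sizes.

\begin{remark}\label{reading}
We have made explicit three points on which the proofs of DGH rely.
\begin{enumerate}
\item[(i)] Their (H4) displays only the partitions in the conditioning. Their
proofs also treat the sets $T_b$ as known, since they take $\bar m_{rf}$ out of the
conditional expectation. Our $\F$ records this, and like theirs, our proof needs
it. When $S_b=S$ and $T_b=U$, there is no difference.
\item[(ii)] Their (H5) is displayed for each $\bx$, and is applied uniformly over
the $\bx_k$. The averaged form above is weaker than the uniform one.
\item[(iii)] They deduce asymptotic normality from the equivalence and variance
results. This requires the node-size condition of those results, and that $nV/N^2$
stay away from zero.
\end{enumerate}
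Appendix~B shows that, for general splitting rules, the equivalence result is false
without either (i) or (ii), and that normality fails without the lower bound in
(iii).
\end{remark}

\subsection{Asymptotic results}

Results~\ref{R1}--\ref{R4} contain the results of DGH with the same numbers. Put
\[
K=\lambda^{-2}\bigl(1+C_1\sup_v N/n\bigr),
\]
which is finite by (H2).

\begin{result}\label{R1}
Under (H1)--(H4),
\[
\E\left|\frac{\widehat t_{rf}-t_y}{N}\right|
\leqslant\frac{2C\sqrt K}{\sqrt n}+\frac{2CK}{n_0}.
\]
The bound is $O(n^{-1/2})$ if $n^u/n_0=O(1)$ for some $u\in[1/2,1]$.
\end{result}

Hence $\widehat t_{rf}$ is asymptotically design-unbiased and design-consistent
whenever $n_0\to\infty$. With larger nodes, it behaves like $\widehat t_{pgd}$.

\begin{result}\label{R2}
Under (H1)--(H4),
\[
\frac{\sqrt n}{N}\,\E\bigl|\widehat t_{rf}-\widehat t_{pgd}\bigr|
\leqslant\sqrt K\,\delta+2CK\frac{\sqrt n}{n_0}.
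\]
Consequently, if (H5) holds and $\sqrt n/n_0\to0$, then
\[
\frac{\sqrt n}{N}(\widehat t_{rf}-t_y)
=\frac{\sqrt n}{N}(\widehat t_{pgd}-t_y)+o_{\mathbb P}(1).
\]
\end{result}

The condition $\sqrt n/n_0\to0$ is implied by that of DGH, namely $n^u/n_0=O(1)$
for some $u\in(1/2,1]$. Under it, $V$ is the asymptotic variance of
$\widehat t_{rf}$. DGH impose their condition, together with (H6), to estimate $V$.
The next result needs neither.

\begin{result}\label{R3}
Under (H1)--(H4), there is a constant $\widetilde C$ such that
\[
\frac n{N^2}\,\E\bigl|\widehat V-V\bigr|
\leqslant\widetilde C\Bigl(\delta+\frac1{\sqrt{n_0}}\Bigr).
\]
The bound tends to zero if (H5) holds and $n_0\to\infty$.
\end{result}

\begin{result}\label{R4}
Assume (H1)--(H5), (H7), $\sqrt n/n_0\to0$ and $\liminf_v nV/N^2>0$. Then
$(\widehat t_{rf}-t_y)/\widehat V^{1/2}$ converges in law to $\mathcal N(0,1)$.
\end{result}

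\section{Final remarks}\label{S5}

None of the constants depends on $B$ or $p$, and the splitting rule enters only
through $n_0$, (H4) and (H5). These two assumptions are strong. Like DGH, we do not
verify them for the CART criterion.

The bound (\ref{HT}) below has nothing to do with forests. It shows that, for any
bounded variable, the Horvitz--Thompson variance estimator is consistent under (H2)
and (H3) alone. Assumption (H7) is of a different nature: first- and second-order
inclusion probabilities do not determine asymptotic normality \citep{C26}.

\section*{Appendix A: Proofs}

Write $\|X\|=\{\E(X^2\mid\F)\}^{1/2}$.

\begin{lemma}\label{L1}
If $f$ is bounded and $\F$-measurable, then $\|D(f)\|^2\leqslant K\sum_kf_k^2$.
In particular, $\E|D(f)|\leqslant(K\sum_k\E f_k^2)^{1/2}$.
\end{lemma}

\begin{proof}
We have $\alpha_k^2\leqslant\lambda^{-2}$ and, by (H4),
$|\E(\alpha_k\alpha_\ell\mid\F)|\leqslant\lambda^{-2}C_1/n$ for $k\ne\ell$. Expand
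$D(f)^2$ and use $\sum_{k\neq\ell}|f_kf_\ell|\leqslant N\sum_kf_k^2$.
\end{proof}

\begin{lemma}\label{L2}
For every $k\in U$,
\[
\E|\widehat m_{rf}(\bx_k)-\bar m_{rf}(\bx_k)|\leqslant2C\sqrt{K/n_0},
\qquad\text{and}\qquad
\E|D(\widehat m_{rf}-\bar m_{rf})|\leqslant 2CKN/n_0 .
\]
\end{lemma}

\begin{proof}
By the triangle inequality, it is enough to treat one tree $b$. Given $\F$, its
nodes $A$ and the sets $G=A\cap T_b$ are fixed. The definition (\ref{means}) says
that $\sum_{k\in G}(1+\alpha_k)(y_k-\widehat y_{bA})=0$, that is,
\[
|G|\,(\widehat y_{bA}-\bar y_{bA})=D(y\one_G)-\widehat y_{bA}\,D(\one_G).
\]
Since $|\widehat y_{bA}|\leqslant C$, Lemma~\ref{L1} gives
\begin{equation}\label{node}
\|\widehat y_{bA}-\bar y_{bA}\|\leqslant\frac{2C\sqrt{K|G|}}{|G|}
\leqslant2C\sqrt{K/n_0},
\end{equation}
which proves the first bound. Next,
$D(\widehat m_b-\bar m_b)=\sum_A(\widehat y_{bA}-\bar y_{bA})D(\one_A)$. By the
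Cauchy--Schwarz inequality in each node, (\ref{node}) and Lemma~\ref{L1},
\[
\E\bigl\{|D(\widehat m_b-\bar m_b)|\bigm|\F\bigr\}
\leqslant2CK\sum_A\sqrt{\frac{|A|}{n_0}}
\leqslant2CK\sum_A\frac{|A|}{n_0}=\frac{2CKN}{n_0},
\]
where the second inequality holds because $|A|\geqslant n_0$.
\end{proof}

\noindent\textbf{Proof of Results \ref{R1} and \ref{R2}.}
By (\ref{ma}),
\begin{align*}
\widehat t_{rf}-t_y&=D(y-\bar m_{rf})-D(\widehat m_{rf}-\bar m_{rf}),\\
\widehat t_{rf}-\widehat t_{pgd}
&=D(\widetilde m_{rf}-\bar m_{rf})-D(\widehat m_{rf}-\bar m_{rf}).
\end{align*}
The vectors $y-\bar m_{rf}$ and $\widetilde m_{rf}-\bar m_{rf}$ are
$\F$-measurable. By Lemma~\ref{L1}, the first terms on the right have expected
absolute value at most $2C\sqrt{KN}$ and $\delta\sqrt{KN}$, respectively.
Lemma~\ref{L2} bounds the common second term. Both results follow, since
$n\leqslant N$.\qed

\medskip
\noindent\textbf{Proof of Result \ref{R3}.}
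Put
\[
c_{k\ell}=\frac{\Delta_{k\ell}}{\pi_{k\ell}\pi_k\pi_\ell},\qquad
q_{k\ell}=c_{k\ell}e_ke_\ell,\qquad
Q=\sum_{k,\ell\in U}q_{k\ell}I_kI_\ell,
\]
so that $V=\sum_{k,\ell}q_{k\ell}\pi_{k\ell}$. All residuals are bounded by $2C$.
By (H2) and (H3), the symmetric, nonrandom arrays $(c_{k\ell})$ and $(q_{k\ell})$
are uniformly $O(1)$ on the diagonal and $O(1/N)$ off it.

Let $d_k=|\widehat m_{rf}(\bx_k)-\widetilde m_{rf}(\bx_k)|$. Then
$|\widehat e_k\widehat e_\ell-e_ke_\ell|\leqslant2C(d_k+d_\ell)$, and
$\sum_\ell|c_{k\ell}|=O(1)$ uniformly in $k$. Lemma~\ref{L2} and the definition of
$\delta$ therefore give
\begin{equation}\label{plug}
\E|\widehat V-Q|=O\Bigl(\sum_k\E d_k\Bigr)
=O\bigl\{N(n_0^{-1/2}+\delta)\bigr\}.
\end{equation}
Now $I_k^2-\pi_{kk}=\pi_k\alpha_k$ and, for $k\neq\ell$,
$I_kI_\ell-\pi_{k\ell}
=I_k\pi_\ell\alpha_\ell+\pi_\ell\pi_k\alpha_k-\Delta_{k\ell}$. By symmetry,
\[
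Q-V=\sum_kq_{kk}\pi_k\alpha_k
+\sum_k(I_k+\pi_k)\Bigl(\sum_{\ell\ne k}q_{k\ell}\pi_\ell\alpha_\ell\Bigr)
-\sum_{k\ne\ell}q_{k\ell}\Delta_{k\ell}.
\]
By Lemma~\ref{L1}, the expected absolute value of the first sum is $O(N^{1/2})$,
and that of each of the $N$ inner sums is $O(N^{-1/2})$. The factors $I_k+\pi_k$
are at most $2$, and the last sum is $O(1)$. Hence
\begin{equation}\label{HT}
\E|Q-V|=O(N^{1/2}).
\end{equation}
Add (\ref{plug}) and (\ref{HT}), and use $n/N^2\leqslant1/N$ and
$n_0\leqslant N$.\qed

\medskip
\noindent\textbf{Proof of Result \ref{R4}.}
Since $nV/N^2$ stays away from zero, Results~\ref{R2} and~\ref{R3} give
$(\widehat t_{rf}-\widehat t_{pgd})/\sqrt V\to0$ and $\widehat V/V\to1$ in
probability. Conclude by (H7) and Slutsky's lemma.\qed

\medskip
\noindent\textbf{Population-based partitions.}
DGH also study an estimator $\widehat t^{\,*}_{rf}$ whose partitions and sets $T_b$
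are fixed before sampling, with $|G|\geqslant N_0$ in each node. Its node
prediction is $|G|^{-1}\sum_{k\in G}I_ky_k/\pi_k$, and its population-level fit is
$\bar m_{rf}$. In this case $\F$ is trivial, (H4) follows from (H3), and
$\delta=0$. The prediction is bounded by $C/\lambda$ and differs from
$\bar y_{bA}$ by $D(y\one_G)/|G|$, so (\ref{node}) holds with $N_0$ in place of
$n_0$. The rest of the proof applies with $\widehat e_k$ bounded by $2C/\lambda$.
Results~\ref{R1}--\ref{R4} thus hold for $\widehat t^{\,*}_{rf}$ as well.

\section*{Appendix B: Examples for Remark \ref{reading}}

Both examples have $B=1$ and $p=1$, and use stratified simple random sampling
without replacement. Assumptions (H1)--(H3) and (H6) hold, and $n_0$ is
proportional to $n$. The partitions are nonrandom, so (H4) holds if one conditions
on the partitions alone. The normal limits below are those of hypergeometric
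variables.

\begin{example}[point (i)]
Take two strata of size $6v$, each with $3v$ units at $x=1$ and $3v$ at $x=-1$.
Let $y=2x$ in the first stratum and $y=-x$ in the second, and sample $2v$ and $4v$
units from them. Let all subsamples have size $n=6v$, so that the completion of DGH
is $T_1=S$. The sample tree splits at $0$, with $n_0=v$. The population tree does
not split, so $\widetilde m_{rf}$ is a constant, which tends to $0$ for almost every
sequence of population subsamples.

The unweighted sample means $\bar m_{rf}(\pm1)$ tend to $0$ in probability, so (H5)
holds uniformly. The weighted means $\widehat m_{rf}(\pm1)$ tend to $\pm1/2$. Since
$D$ vanishes on constants,
\[
\widehat t_{rf}-\widehat t_{pgd}=-\{1/2+o_{\mathbb P}(1)\}\,D(x).
\]
But $D(x)/\sqrt N$ has a nondegenerate normal limit, so the equivalence in
Result~\ref{R2} fails.
\end{example}

\begin{example}[points (ii) and (iii)]
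Let $N=2^v$ with $v\geqslant3$, $x_k=k$ and $y_1=y_2=0$. For $j\geqslant2$, let
$y_k=-a_j$ on the first half of $(2^{j-1},2^j]$ and $y_k=a_j$ on its second half.
Sample all units $k\leqslant N/2$ and three quarters of the others. There is no
subsampling, and $T_1=U$. The population tree cuts at $N/2$, so
$\widetilde m_{rf}=0$. The sample tree cuts at $N/2$ and $3N/4$, with $n_0=N/8$.

Then $\widehat m_{rf}=\bar m_{rf}$ equals $0$ up to $N/2$ and reproduces $y$ beyond.
Hence $\widehat t_{rf}=t_y$ and $\widehat V=0$ for every sample. On the other hand,
$\widehat t_{pgd}-t_y=D(y)$ satisfies (H7), with $V$ of exact order $Na_v^2$.

If $a_j=1$, then $\bar m_{rf}(x)-\widetilde m_{rf}(x)$ is eventually zero for each
fixed $x$, yet the equivalence in Result~\ref{R2} fails. If $a_j=1/j$, then (H5)
holds uniformly, yet the statistic in Result~\ref{R4} is $0/0$.
\end{example}

\begin{thebibliography}{99}
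\small

\bibitem[An et~al.(2026)]{ADHT26}
An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026).
Agnostic model-assisted estimation with machine learning for survey data.
arXiv:2609.10904.

\bibitem[Breidt and Opsomer(2000)]{BO00}
Breidt, F.~J. and Opsomer, J.~D. (2000).
Local polynomial regression estimators in survey sampling.
\emph{Annals of Statistics}, 28, 1026--1053.

\bibitem[Breidt and Opsomer(2017)]{BO17}
Breidt, F.~J. and Opsomer, J.~D. (2017).
Model-assisted survey estimation with modern prediction techniques.
\emph{Statistical Science}, 32, 190--205.

\bibitem[Breiman(2001)]{B01}
Breiman, L. (2001). Random forests. \emph{Machine Learning}, 45, 5--32.

\bibitem[Chen(2026)]{C26}
Chen, J. (2026).
Low-order inclusion probabilities do not determine asymptotic normality.
arXiv:2610.09168.

\bibitem[Dagdoug et~al.(2020)]{DGHb}
Dagdoug, M., Goga, C. and Haziza, D. (2020).
Model-assisted estimation in high-dimensional settings for survey data.
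arXiv:2012.07385.

\bibitem[Dagdoug et~al.(2023)]{DGH}
Dagdoug, M., Goga, C. and Haziza, D. (2023).
Model-assisted estimation through random forests in finite population sampling.
\emph{Journal of the American Statistical Association}, 118, 1234--1251.
We refer to arXiv:2002.09736 and its supplementary material.

\bibitem[Goga and Ruiz-Gazen(2014)]{GR14}
Goga, C. and Ruiz-Gazen, A. (2014).
Efficient estimation of non-linear finite population parameters by using
non-parametrics.
\emph{Journal of the Royal Statistical Society, Series B}, 76, 113--140.

\bibitem[Isaki and Fuller(1982)]{IF82}
Isaki, C.~T. and Fuller, W.~A. (1982).
Survey design under the regression superpopulation model.
\emph{Journal of the American Statistical Association}, 77, 89--96.

\bibitem[McConville and Toth(2019)]{MT19}
McConville, K.~S. and Toth, D. (2019).
Automated selection of post-strata using a model-assisted regression tree
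estimator. \emph{Scandinavian Journal of Statistics}, 46, 389--413.

\bibitem[Robinson and S\"arndal(1983)]{RS83}
Robinson, P.~M. and S\"arndal, C.-E. (1983).
Asymptotic properties of the generalized regression estimator in probability
sampling. \emph{Sankhy\=a, Series B}, 45, 240--248.

\bibitem[S\"arndal et~al.(1992)]{SSW92}
S\"arndal, C.-E., Swensson, B. and Wretman, J. (1992).
\emph{Model Assisted Survey Sampling}. Springer, New York.

\bibitem[Toth and Eltinge(2011)]{TE11}
Toth, D. and Eltinge, J.~L. (2011).
Building consistent regression trees from complex sample data.
\emph{Journal of the American Statistical Association}, 106, 1626--1636.

\end{thebibliography}
\end{document}
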